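# Minimax Estimation of the Error Scale in Periodic Binomial Regression with Randomized Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are known only through probability distributions, these distributions often contain an unknown scale, which is fitted together with a nonparametric regression function. We ask how accurately the scale can be estimated without replicates, instruments or validation data. We consider binomial responses with $N\ge2$ trials, Berkson errors and a uniform design on the $d$-dimensional torus. The regression function has Hölder smoothness $s\ge d/2$ and is bounded away from the constants. For a class of symmetric errors of ordinary smoothness $\beta$, including the Laplace and symmetrized gamma families, the minimax rate is
$$n^{-1/2+\Delta\kappa^{N-2}},\qquad \Delta=\Big(\frac12-\frac{4s}{4s+4\beta+d}\Big)_+,\qquad \kappa=\Big(1-\frac s\beta\Big)_+,$$
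up to a logarithm when $s=\beta$ and $N\ge3$. Thus for $s<\beta$ each further trial multiplies the gap to the parametric exponent by $1-s/\beta$, and no finite number of trials closes it. Poisson responses allow every exponent below $1/2$. For normal errors, the minimax rate is $(\log n)^{-s}$ for every $N\ge2$.

**Keywords:** randomized covariate data, Berkson error, unknown error scale, minimax rate, Goncharov polynomials, higher-order orthogonality.

## 1. Introduction

### 1.1. Regression with randomized covariates

Suppose that we observe $n$ independent copies $(w_i,y_i)$ of a recorded covariate $w$ and a response $y$. The true covariate is $x=w-u$, where the error $u$ is independent of $w$ and has law $\mu_\theta$. Given $(w,x)$, the response is binomial with $N$ trials and success probability $m(x)$. Hence
$$p(y\mid w)=\int p_y\{m(w-u)\}\,\mu_\theta(du),\qquad p_y(t)=\binom Ny t^y(1-t)^{N-y}.\tag{1.1}$$
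Both the function $m$ and the real parameter $\theta$ are unknown.

Ma, Dai, Klein, Klein, Lee and Wahba (2010) developed penalized likelihood regression for covariates that are known only in distribution. Their Section 4 estimates the regression function and $\theta$ jointly from the likelihood (1.1), for general exponential families. They motivate this likelihood by classical measurement error, but it is exact for the model of Berkson (1950) just described. We take it as the model.

They study existence and computation of the joint estimate. This leaves open how much the data say about $\theta$. The mean response is not enough, since a blurred function is also a less blurred version of a smoother function. The information must come from the overdispersion that the error induces in $y$. We determine the resulting minimax rate and its dependence on $N$.

### 1.2. The unknown error scale and related problems

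Nonparametric Berkson regression with a known error law was studied by Delaigle, Hall and Qiu (2006), Meister (2010), and Proksch, Bissantz and Holzmann (2020). Wang (2004) estimated a parametric regression function and a parametric error law at rate $n^{-1/2}$ from the first two conditional moments. Our preliminary estimator uses the same moments. Schennach (2013) allowed both components to be nonparametric, given an instrument. In density deconvolution with supersmooth noise of unknown level, Matias (2002) and Butucea and Matias (2005) obtained logarithmic rates. We know of no earlier minimax result for $\theta$ in (1.1).

For $N=2$ our rate coincides with the rate for a quadratic functional under known blur; see Bickel and Ritov (1988) and Butucea (2007). For larger $N$ we use estimating equations that are insensitive to $m$ to a higher order, as in Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans, Newey and Weidner (2026). The former paper also found the normal law to be exceptional, in the partially linear model. Our corrections for integrals of powers adapt the multiscale truncation of Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Without blur, their exponents are those of Lepski, Nemirovski and Spokoiny (1999).

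The additional difficulty here is that the variance of an estimating equation depends on $\beta$ derivatives of its coefficients, while $m$ may have fewer. We therefore approximate the graph of $m$ by an almost multiple root of a polynomial with smoother coefficients. This uses the polynomials of Goncharov (1930), with nodes obtained by smoothing $m$ at different resolutions. The same resolutions give the matching lower bound.

### 1.3. Outline of paper

Section 2 states the assumptions and main results. Section 3 constructs the estimator, and Section 4 proves the lower bound. Section 5 treats normal errors, and Section 6 concludes. All lemmas are proved in Appendix A.

## 2. Unknown error scale (model and main results)

Let $w$ be uniform on $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\theta\in\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. We write $\|\cdot\|_p$ and $\|\cdot\|_{H^r}$ for the Lebesgue and Sobolev norms on $\mathbb T$, and $\operatorname{var}(g)=\int(g-\int g)^2$. The first coordinate of $x$ is $x_1$. The letters $c,C$ denote positive constants independent of $n$.

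Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|\xi|\le1/2$ and 0 for $|\xi|\ge1$. Let $S_M$ multiply the $k$th Fourier coefficient by $\chi(k/M)$. These operators are uniformly bounded on every $L^p$. The Hölder–Zygmund norm is
$$\|g\|_{(s)}=\|g\|_\infty+\sup_{M\ge1}M^s\|g-S_Mg\|_\infty .$$
For an integer $J>s$ and $M\ge1$, Jackson's inequality gives
$$\|g\|_{(s)}\le CM^s\max_{|\alpha|\le J}M^{-|\alpha|}\|\partial^\alpha g\|_\infty.\tag{2.1}$$

The regression function belongs to
$$\mathcal M=\{m:\ 0\le m\le1,\ \|m\|_{(s)}\le L,\ \operatorname{var}(m)\ge\gamma\},$$
which is compact in the uniform norm. The last restriction is needed because a constant $m$ carries no information about $\theta$.

We take $L\ge1$ and $0<\gamma\le a_0^2/4$, where $a_0\in(0,1/8]$ is so small that
$$m_0(x)=\tfrac12+a_0\cos2\pi x_1$$
has $\|m_0\|_{(s)}\le3/4$. Then all functions in a small $\|\cdot\|_{(s)}$-ball around $m_0$ belong to $\mathcal M$ and take values in $[1/4,3/4]$.

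Let $K_\theta$ denote convolution with $\mu_\theta$, and let $\varphi_\theta(k)$ be its Fourier multiplier. The following conditions hold uniformly in $\theta\in\Theta$ and $k\in\mathbb Z^d$.

ASSUMPTION A.1 (Ordinary smoothness). For some $\beta>0$,
$$c(1+|k|)^{-\beta}\le\varphi_\theta(k)\le C(1+|k|)^{-\beta}.$$

ASSUMPTION A.2 (Jump condition). The multiplier is continuously differentiable in $\theta$, and
$$-\partial_\theta\log\varphi_\theta(k)=\int(1-\cos2\pi k\cdot u)\,\nu_\theta(du),$$
where $\nu_\theta$ is a symmetric measure on $\mathbb T$ with $\nu_\theta(\mathbb T)\le C$ and $\nu_\theta(du)\ge c\,du$.

A.2 says that increasing $\theta$ adds an independent compound Poisson term to the error. Both assumptions hold for the wrapped symmetrized gamma family
$$\varphi_\theta(k)=(1+\theta|2\pi k|^2)^{-\beta/2},\qquad\beta>0,$$
whose scale is $\sqrt\theta$. The case $\beta=2$ is the Laplace law. For every $\beta$, the measure $\nu_\theta$ is $\beta/(2\theta)$ times the wrapped Laplace law.

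Put $A_\theta g(x)=\int\{g(x)-g(x-u)\}\nu_\theta(du)$. Its multiplier lies in $[c,C]$ for $k\ne0$, and $\partial_\theta K_\theta^{-1}=A_\theta K_\theta^{-1}$. Therefore
$$K_\vartheta^{-1}K_\theta g=\exp\Big(\int_\theta^\vartheta A_t\,dt\Big)g=\rho_{\vartheta,\theta}*g.\tag{2.2}$$
Here $\rho_{\vartheta,\theta}$ is a symmetric signed measure of total mass one. It is within $C|\vartheta-\theta|$ in total variation of the unit mass at zero, and it is a probability measure if $\vartheta\le\theta$.

All $O_P$ statements are uniform over $\Theta\times\mathcal M$. We call $\delta_n$ the **minimax rate** if some estimator satisfies $\hat\theta-\theta=O_P(\delta_n)$ and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta,m}\ \Pr(|\hat\theta-\theta|\ge c\delta_n)>0 .$$
With the convention $0^0=1$, define
$$\Delta=\Big(\frac12-\frac{4s}{4s+4\beta+d}\Big)_+,\qquad\kappa=\Big(1-\frac s\beta\Big)_+,\qquad\delta_n=n^{-1/2+\Delta\kappa^{N-2}}.$$

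THEOREM 2.1. *Assume A.1 and A.2, and fix $N\ge2$ and $s\ge d/2$. The minimax rate for $\theta$ is $\delta_n$, except possibly when $N\ge3$ and $s=\beta$. In that case the lower bound $n^{-1/2}$ holds and the rate $n^{-1/2}\log n$ is attained.*

With two trials, root-$n$ estimation is possible exactly when $s\ge\beta+d/4$. A third trial lowers the threshold to $\beta$. Further trials leave the threshold unchanged but improve the rate below it. For Laplace errors and $s=d=1$, the rate is $n^{-a}$ with the following exponents.

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $a$ | $4/13$ | $21/52$ | $47/104$ | $99/208$ |

For $N=1$ the parameter is not identified. Indeed, $(\theta,m_0)$ and $(\vartheta,K_\vartheta^{-1}K_\theta m_0)$ give the same law, and both are admissible when $\vartheta$ is near $\theta$.

COROLLARY 2.2. *Let the response instead be Poisson with mean $m(x)$, and drop the restriction $m\le1$. Under A.1, A.2 and $s\ge d/2$, for each $\eta>0$ some estimator satisfies $\hat\theta-\theta=O_P(n^{-1/2+\eta})$. If $s>\beta$, one may take $\eta=0$.*

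THEOREM 2.3. *Let the response be binomial and the errors wrapped normal, so that $\varphi_\theta(k)=\exp(-2\pi^2\theta|k|^2)$. For every fixed $N\ge2$ and $s>0$, the minimax rate for $\theta$ is $(\log n)^{-s}$.*

## 3. Unknown error scale (estimation)

Sections 3 and 4 assume the hypotheses of Theorem 2.1. In this section we split the sample into equal parts numbered $0,\dots,N+1$. Since only constants are affected, we let $n$ denote the size of each part.

Put $T_j(y)=\binom yj/\binom Nj$, so that $E\{T_j(y)\mid w\}=K_\theta m^j(w)$. For a trigonometric polynomial $g$,
$$E\{T_j(y)K_\vartheta^{-1}g(w)\}=\int g\,K_\vartheta^{-1}K_\theta m^j,\qquad E\{T_j(y)K_\vartheta^{-1}g(w)\}^2\le C\|g\|_{H^\beta}^2.\tag{3.1}$$

We use the notation
$$D=2s+2\beta+d,\qquad M_*=n^{1/D},\qquad\epsilon=M_*^{-s},$$
$$r_j=n^{-js/(D-d/j)},\qquad B(M)=\sum_{1\le2^\ell\le M}2^{\ell(\beta-s)}.$$
We have $D\ge2d$ and $\sqrt n\,r_2=n^{(\beta-s+d/4)/(D-d/2)}$. Comparing exponents gives
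$$\epsilon^{j+1}\le r_j\le\epsilon^j\quad(j\ge2),\qquad B(M_*)\le C(1+\sqrt n\,r_2).\tag{3.2}$$

### 3.1. Preliminary estimates

The deconvolution estimator at a trial value $\vartheta$ is
$$\hat m_{M,\vartheta}(x)=\frac1n\sum_iT_1(y_i)\sum_k\frac{\chi(k/M)}{\varphi_\vartheta(k)}e^{2\pi\mathrm i k\cdot(x-w_i)}.$$
Its mean is $S_Mm_\vartheta$, where $m_\vartheta=K_\vartheta^{-1}K_\theta m$. By (3.1), its centered version $\xi_{M,\vartheta}$ satisfies
$$E\,\xi_{M,\vartheta}(x)^2\le\frac{CM^{2\beta+d}}n,\qquad E\Big(\int g\,\xi_{M,\vartheta}\Big)^2\le\frac{C\|S_Mg\|_{H^\beta}^2}n\le\frac{CM^{2\beta}\|g\|_2^2}n.\tag{3.3}$$

The sample mean $\bar T_2$ is unbiased for $\|m\|_2^2$, whatever $\theta$ is. Using part 0, let $\tilde\theta$ minimize
$$\big|\,\|\hat m_{M_*,\vartheta}\|_2^2-\bar T_2\big|\tag{3.4}$$
over $\Theta$. Fix a finite $\epsilon$-net in $\mathcal M$ for the uniform norm. Let $\tilde m$ be its element closest to $\hat m_{M_*,\tilde\theta}$ in $L^{2N}$.

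LEMMA 3.1. *We have $\tilde\theta-\theta=O_P(\epsilon^2+n^{-1/2})$ and $\|\tilde m-m\|_{2N}=O_P(\epsilon)$.*

In particular, $m$ is estimated at the usual deconvolution rate $n^{-s/(2s+2\beta+d)}$ although $\theta$ is unknown.

### 3.2. Construction of the estimating polynomial

For $Q(x,t)=\sum_jq_j(x)t^j$, identity (3.1) at $\vartheta=\theta$ gives an unbiased estimate of $\int Q(x,m(x))\,dx$. We want $Q$ to be flat along the graph of $m$ while the norms $\|q_j\|_{H^\beta}$ stay small.

Let $1\le M_1\le\dots\le M_N$, and put
$$z_i=S_{M_i}\tilde m,\qquad\Pi_0=1,\qquad\Pi_k=(M_1\cdots M_k)^{-s}.$$
Set $Q_0(x,t)=1$ if $N$ is even and $Q_0(x,t)=z_1(x)$ if $N$ is odd. Define
$$Q_k(x,t)=\int_{z_k(x)}^tQ_{k-1}(x,u)\,du,\qquad Q_N(x,t)=\sum_{j=0}^Nq_j(x)t^j.$$
Each $q_j$ is a fixed polynomial in $z_1,\dots,z_N$, and hence a uniformly bounded trigonometric polynomial.

LEMMA 3.2. *For $0\le j,k\le N$,*
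$$\sup_x|Q_k(x,z_N(x))|\le C\Pi_k,\qquad\|q_j\|_{H^\beta}\le C\sum_{i=1}^N\Pi_{i-1}B(M_i).$$

If $N=2$ or $s\ge\beta$, take all $M_i=M_*$. Otherwise take $M_{N-1}=M_N=M_*$ and
$$M_i=n^{\Delta\kappa^{N-2-i}/\beta},\qquad1\le i\le N-2.\tag{3.5}$$
In this case $M_1^{\beta-s}=\sqrt n\,\delta_n$ and $M_{N-2}^\beta=\sqrt n\,r_2$. Also $M_i^{\beta-s}=M_{i-1}^\beta$ for $2\le i\le N-2$. It follows that
$$\Pi_{i-1}M_i^{\beta-s}=\Pi_iM_i^\beta=\sqrt n\,\delta_n\quad(1\le i\le N-2),\qquad\Pi_{N-2}\,r_2=\delta_n.\tag{3.6}$$

LEMMA 3.3. *These bandwidths are nondecreasing, and*
$$\Pi_{i-1}B(M_i)\le C\sqrt n\,\delta_n\quad(1\le i\le N),\qquad\Pi_{N-j}\,r_j\le\delta_n\quad(2\le j\le N).$$
*If $N\ge3$ and $s=\beta$, the first bound has an additional factor $\log n$.*

### 3.3. Bias correction and the final estimate

Let $\mathcal E_A$ be the event that $|\tilde\theta-\theta|\le A(\epsilon^2+n^{-1/2})$ and $\|\tilde m-m\|_{2N}\le A\epsilon$. On this event, constants may depend on $A$.

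LEMMA 3.4. *Let $2\le j\le N$, and let $v$ be a bounded function determined by part 0. Using parts $1,\dots,j$, one can estimate $\int v\,(m_{\tilde\theta}-z_N)^j$ so that, given part 0 and on $\mathcal E_A$, the root mean squared error is at most $C\|v\|_\infty r_j$. The estimator does not depend on $A$.*

Write $F(g)=\int Q_N(x,g(x))\,dx$. Both $Q_N$ and $Q_{N-1}$ vanish at $t=z_N=z_{N-1}$. Taylor's formula therefore gives
$$F(g)=\sum_{j=2}^N\frac1{j!}\int Q_{N-j}(x,z_N(x))\,\{g(x)-z_N(x)\}^j\,dx.\tag{3.7}$$
Let $\hat F$ estimate $F(m_{\tilde\theta})$ by applying Lemma 3.4 to each term. From part $N+1$, compute
$$G(\vartheta)=\frac1n\sum_i\sum_{j=0}^NT_j(y_i)\,K_\vartheta^{-1}q_j(w_i).$$
The final estimate $\hat\theta$ minimizes $|G(\vartheta)-\hat F|$ over those $\vartheta\in\Theta$ with $|\vartheta-\tilde\theta|\le1/\log n$.

**Proof of the upper bound in Theorem 2.1.** By Lemma 3.1, we may condition on part 0 and work on $\mathcal E_A$. For large $n$, the search interval contains $\theta$. We omit the extra logarithm in the exceptional case.

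Lemmas 3.2–3.4 give $\hat F-F(m_{\tilde\theta})=O_P(\delta_n)$. By (2.2), $\|m_{\tilde\theta}-m\|_\infty\le C|\tilde\theta-\theta|\le C\epsilon$. Also $\|m-z_N\|_{2N}\le C\epsilon$. Thus (3.7) and (3.2) yield
$$|F(m_{\tilde\theta})-F(m)|\le C\sum_{j=2}^N\Pi_{N-j}\,\epsilon^{j-1}(\epsilon^2+n^{-1/2})\le C\delta_n.$$

Let $\bar G$ be the conditional mean of $G$. By (3.1), $\bar G(\theta)=F(m)$. The variances of $G(\vartheta)$ and $G'(\vartheta)$ are at most $C\max_j\|q_j\|_{H^\beta}^2/n\le C\delta_n^2$. Hence
$$\sup_\Theta|G-\bar G|\le|G(\theta)-\bar G(\theta)|+\int_\Theta|G'-\bar G'|=O_P(\delta_n).$$

It remains to bound the slope from below. By (2.2),
$$\bar G'(\vartheta)=\iint\{Q_N(x,m(x))-Q_N(x,m(x-u))\}\,\nu_\vartheta(du)\,dx+O(|\vartheta-\theta|).$$
The nodes are bounded, and $\|z_i-m\|_1\to0$ uniformly because $M_1\to\infty$. We may therefore replace every node by $m$ at a cost of $o(1)$. On the search interval this gives
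$$\bar G'(\vartheta)=o(1)+\begin{cases}-\dfrac1{N!}\displaystyle\iint\{m(x-u)-m(x)\}^N\,\nu_\vartheta(du)\,dx,&N\text{ even},\\[3mm]\dfrac1{2\,N!}\displaystyle\iint\{m(x-u)-m(x)\}^{N+1}\,\nu_\vartheta(du)\,dx,&N\text{ odd}.\end{cases}$$
For odd $N$ we used the factor $Q_0$ and the symmetry between $x$ and $x-u$.

By A.2 and $\operatorname{var}(m)\ge\gamma$, the slope has constant sign and absolute value at least $c$. Consequently,
$$c|\hat\theta-\theta|\le|\bar G(\hat\theta)-\bar G(\theta)|\le2\sup_\Theta|G-\bar G|+2|\hat F-F(m)|=O_P(\delta_n).\qquad\Box$$

**Proof of Corollary 2.2.** The proof above and its lemmas use only two properties of the response. These are $E\{T_j(y)\mid w\}=K_\theta m^j(w)$ and boundedness of the conditional moments of $T_j(y)$. For Poisson responses, both hold for every $j$ with $T_j(y)=y(y-1)\cdots(y-j+1)$. Apply the construction with a sufficiently large fixed degree $N$. $\Box$

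## 4. Unknown error scale (lower bound)

Let $\theta_0=\theta_-$ and $\theta_1=\theta_0+\tau$, where $\tau=c_2\delta_n$. Put $R=K_{\theta_0}^{-1}K_{\theta_1}$. All regression functions below take values in $[1/4,3/4]$. The densities (1.1) are then bounded below, so the $\chi^2$ divergence between two of them is at most $C$ times their squared $L^2$ distance.

If $\delta_n=n^{-1/2}$, the lower bound follows by comparing $(\theta_0,m_0)$ with $(\theta_1,m_0)$. Indeed, by (2.2) their densities differ by $O(\tau)$. We may thus assume either $N=2$ and $\Delta>0$, or $N\ge3$ and $s<\beta$. In both cases $\Pi_{N-2}\,r_2=\delta_n$.

Put $\bar M=M_{N-2}$, with $\bar M=1$ if $N=2$. Let
$$M=\big\lceil n^{2/(4s+4\beta+d)}\big\rceil,\qquad\eta=c_1M^{-s}.$$
We shall choose $c_1$ small, and then $c_2$ small. Since $\bar M\le n^{1/D}$ and $M\ge n^{1/(D-d/2)}$, we can fix an integer $J>\max(s,\beta)$ with $\bar M^J\le M^{J-\beta}$.

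The first lemma provides a profile whose second moment can be changed without changing its other moments.

LEMMA 4.1. *There are $\psi_1,\dots,\psi_N\in C_c^\infty((0,1)^d)$ with disjoint supports, and smooth functions $a_l(t)$ on an interval $[-\bar t,\bar t]$, with the following properties. For odd $j$, each $\psi_l^j$ is $\partial_1^J$ of a function in $C_c^\infty((0,1)^d)$. Moreover, if $\Psi_t=\sum_la_l(t)\psi_l$, then every polynomial $p$ of degree at most $N$ satisfies*
$$\int p(u+\eta\Psi_t)=\tilde p(u)+\eta^2t\,p''(u),\qquad\text{where }\ \tilde p(u)=\int p(u+\eta\Psi_0).$$

Next we add an oscillation at each resolution in (3.5):
$$\Lambda(x)=c_1\sum_{i=1}^{N-2}M_i^{-s}\cos(2\pi\lceil M_i\rceil x_1),\qquad b_1=m_0+\Lambda,\qquad b_0=Rm_0+\Lambda.$$
With these oscillations present, a change in the local variance can imitate a change in $\theta$ for all $N$ moments at once.

LEMMA 4.2. *For large $n$ there is a real trigonometric polynomial $v$ of degree at most $C\bar M$ such that $\|v\|_\infty\le C'c_2r_2$ and, for $p=p_0,\dots,p_N$,*
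$$\|R\tilde p(b_1)-\tilde p(b_0)-v\,p''(b_0)\|_{H^{-\beta}}\le C'c_2n^{-1/2}.$$
*Here $C'$ may depend on $c_1$ but not on $c_2$, and $C$ depends on neither.*

LEMMA 4.3. *If $\|\partial^\alpha g\|_\infty\le C\bar M^{|\alpha|}$ for $|\alpha|\le J$, then every $U\in L^2$ satisfies*
$$\|gU\|_{H^{-\beta}}\le CM^{-\beta}\big(\|U\|_2+M^J\|U\|_{H^{-J}}\big).$$

**Proof of the lower bound in Theorem 2.1.** Set $t_1=0$ and $t_0=v/\eta^2$. Since $M^{-2s}\asymp r_2$, we have $\|t_0\|_\infty\le\bar t$ when $c_2$ is small given $c_1$. From now on, constants $C$ do not depend on $c_1$ or $c_2$.

Let $\sigma_k$, $k\in\{0,\dots,M-1\}^d$, be independent symmetric signs. Under hypothesis $\iota\in\{0,1\}$, take the parameter $\theta_\iota$ and the regression function
$$m^{(\iota)}(x)=b_\iota(x)+\eta\sum_k\sigma_k\Psi_{t_\iota(x)}(Mx-k).$$
By Bernstein's inequality, derivatives of order $r$ of $t_\iota$ and $b_\iota$ are $O(\bar M^r)$. Applying (2.1) to each oscillation gives $\|m^{(\iota)}-m_0\|_{(s)}\le C(c_1+\tau)$. These functions are therefore admissible.

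For $p=p_y$, the disjoint supports give the exact expansion
$$p(m^{(\iota)})=p(b_\iota)+\sum_{j,l=1}^N\eta^jg_{jl}(x)\sum_k\sigma_k^j\psi_l^j(Mx-k),\qquad g_{jl}=\frac{p^{(j)}(b_\iota)\,a_l(t_\iota)^j}{j!}.\tag{4.1}$$
Each $g_{jl}$ satisfies the hypothesis of Lemma 4.3.

*(i) The mean densities.* Averaging over the signs removes the odd powers in (4.1). For even $j$, the function $\sum_k\psi_l^j(Mx-k)-\int\psi_l^j$ is bounded and has frequencies in $M\mathbb Z^d\setminus\{0\}$. Lemmas 4.1 and 4.3 imply
$$\|E_\sigma p(m^{(\iota)})-\tilde p(b_\iota)-\eta^2t_\iota\,p''(b_\iota)\|_{H^{-\beta}}\le CM^{-2s-\beta}=o(n^{-1/2}),$$
because $\sqrt n\le M^{s+\beta+d/4}$ and $s>d/4$.

Let $\pi_\iota(w,y)=K_{\theta_\iota}E_\sigma p_y(m^{(\iota)})(w)$. By A.1 and Lemma 4.2,
$$\|\pi_1-\pi_0\|_2\le\{CC'c_2+o(1)\}\,n^{-1/2}.$$
Thus the total variation distance between $\pi_0^{\otimes n}$ and $\pi_1^{\otimes n}$ is at most $1/6$ for small $c_2$ and large $n$.

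*(ii) The random signs.* We use the $\chi^2$ method; see Ingster and Suslina (2003). By (4.1), the density given the signs has the form $\pi_\iota+\sum_k\sigma_kZ_k$. Let $H$ be the matrix with entries $\sum_y\int Z_kZ_{k'}/\pi_\iota$.

For odd $j$ and a real vector $\alpha$, put $U=\sum_k\alpha_k\psi_l^j(Mx-k)$. Lemma 4.1 gives
$$\|U\|_2+M^J\|U\|_{H^{-J}}\le CM^{-d/2}|\alpha|.$$
By Lemma 4.3 and A.1, the operator norm of $H$ is at most $C\eta^2M^{-2\beta-d}$. Since $H$ has $M^d$ rows,
$$n^2\operatorname{tr}H^2\le Cn^2\eta^4M^{-4\beta-d}\le Cc_1^4.$$

Let $\bar P_\iota$ be the law of the sample averaged over the signs, and let $\sigma'$ be an independent copy of $\sigma$. For small $c_1$,
$$1+\chi^2(\bar P_\iota,\pi_\iota^{\otimes n})=E(1+\sigma^TH\sigma')^n\le Ee^{n\sigma^TH\sigma'}\le\det(I-n^2H^2)^{-1/2}\le e^{Cc_1^4}.$$
The determinant bound follows by replacing the signs with standard normal variables, using $\cosh t\le e^{t^2/2}$.

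Choose $c_1$ so that each $\bar P_\iota$ is within $1/6$ of $\pi_\iota^{\otimes n}$ in total variation. Then $\bar P_0$ and $\bar P_1$ are within $1/2$ of each other. Every estimator therefore errs by at least $\tau/2$, with probability at least $1/4$, at some admissible parameter. $\Box$

## 5. Normal errors

A small increase in the variance of a normal error moves every covariate a little. A rapidly oscillating deformation of the regression function can imitate this effect. The deformation is obtained by smoothing a Gaussian quadrature rule.

LEMMA 5.1. *For all small $\tau>0$ there is a smooth 1-periodic function $\zeta$, bounded with each of its derivatives uniformly in $\tau$, such that*
$$\int_0^1e^{2\pi\mathrm ij\sqrt\tau\,\zeta(z)}\,dz=e^{-2\pi^2j^2\tau},\qquad|j|\le N.$$

**Proof of Theorem 2.3.** For the upper bound, minimize (3.4) with $M_*$ replaced by $M=c\sqrt{\log n}$, where $\exp(2\pi^2\theta_+M^2)\le n^{1/4}$. Then $E\|\xi_{M,\theta}\|_2^2\le CM^dn^{-1/2}$. Also
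$$0\le\|m\|_2^2-\|S_Mm\|_2^2\le\|m-S_{M/2}m\|_2^2\le CM^{-2s}.\tag{5.1}$$
Hence the criterion at $\vartheta=\theta$ is $O_P(M^{-2s})$. By Parseval's identity,
$$\partial_\vartheta\|\hat m_{M,\vartheta}\|_2^2\ge4\pi^2\operatorname{var}(K_\theta\hat m_{M,\theta})=4\pi^2\operatorname{var}(K_\theta m)+o_P(1).$$
The last variance is bounded below, by compactness of $\Theta\times\mathcal M$. The minimizer therefore has error $O_P\{(\log n)^{-s}\}$.

For the lower bound, let $M=\lceil C\sqrt{\log n}\,\rceil$ and $\tau=cM^{-2s}$. Compare $(\theta_-+\tau,m_0)$ with $(\theta_-,m')$, where
$$m'(x)=\tfrac12+a_0\cos2\pi\{x_1+\sqrt\tau\,\zeta(Mx_1)\}.$$
By (2.1), $\|m'-m_0\|_{(s)}\le C\sqrt\tau M^s$, so $m'$ is admissible for small $c$.

The function $p_y(m_0)$ is a trigonometric polynomial of degree at most $N$ in $x_1$. Apply Lemma 5.1 to each of its terms. This shows that $p_y(m')-K_\tau p_y(m_0)$ has no frequencies below $M-N$ in absolute value, and it is bounded. The two densities thus differ in $L^2$ by at most $C\exp\{-2\pi^2\theta_-(M-N)^2\}$. This is $o(n^{-1/2})$ when the constant in $M$ is large, so the total variation distance between the two sample laws tends to zero. $\Box$

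## 6. Concluding remarks

In the setting considered here, the error scale in the randomized covariate likelihood can be recovered from the responses as soon as there are two trials. Under A.1 and A.2, further trials improve the rate geometrically when the regression function is rougher than the error. Under normal errors they do not change the rate.

The lower bounds apply to every estimator, including the joint penalized likelihood estimate of Ma et al. (2010). We have not shown that their estimate attains them, and our estimator requires the smoothness class to be known. Our results do not cover nonperiodic designs, classical errors, or uniform errors, which violate A.1. For Poisson responses with $s\le\beta$, we have not determined the factor $n^{o(1)}$ left by Corollary 2.2.

## Appendix A. Technical proofs

**Proof of Lemma 3.1.** Write $\xi=\xi_{M_*,\theta}$. The kernel defining $\hat m_{M_*,\theta}$ has supremum $O(M_*^{\beta+d})$ and squared $L^2$ norm $O(M_*^{2\beta+d})$. We have $M_*^d\le n$ and $M_*^{2\beta+d}/n=\epsilon^2$. Rosenthal's inequality therefore gives $E|\xi(x)|^{2N}\le C\epsilon^{2N}$. Hence
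$$\|\hat m_{M_*,\theta}-m\|_{2N}=O_P(\epsilon).\tag{A.1}$$

The part of $m$ with frequencies $2^\ell\le|k|<2^{\ell+1}$ has $L^2$ norm at most $L2^{-\ell s}$. Thus $\|S_{M_*}m\|_{H^\beta}\le CB(M_*)$. By (3.3) and (3.2), $\int\xi\,S_{M_*}m=O_P(\epsilon^2+n^{-1/2})$. Together with (5.1), this gives
$$\|\hat m_{M_*,\theta}\|_2^2-\bar T_2=O_P(\epsilon^2+n^{-1/2}).$$

By Assumptions A.1 and A.2, for all $\vartheta\in\Theta$,
$$\partial_\vartheta\|\hat m_{M_*,\vartheta}\|_2^2\ge c\operatorname{var}(\hat m_{M_*,\theta}).$$
The right side exceeds $c\gamma/2$ with probability tending to one. This proves the first assertion.

Finally, $\hat m_{M_*,\tilde\theta}=\rho_{\tilde\theta,\theta}*\hat m_{M_*,\theta}$. So the bound (A.1) also holds with $\tilde\theta$ in place of $\theta$. The second assertion follows from the definition of $\tilde m$. $\Box$

**Proof of Lemma 3.2.** Fix $x$, and let $I_k=\{t:|t-\tilde m(x)|\le LM_k^{-s}\}$. These intervals decrease with $k$, and $z_k(x)\in I_k$. By induction, $|Q_k(x,t)|\le C\Pi_k$ on $I_k$. This proves the first bound.

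For the second, let $Q^M$ be the polynomial $Q_N$ built with the bandwidths $\min(M_i,M)$. Its coefficients have frequencies at most $(N+1)M$. Put $M_0=1$, and take $M\le M'\le2M$ in one interval $[M_{i-1},M_i]$.

If $i\ge2$, the constructions of $Q^M$ and $Q^{M'}$ share $Q_{i-1}$. Within each construction the remaining nodes coincide. Cauchy's formula for repeated integration gives
$$Q^M(x,t)-Q^{M'}(x,t)=\int_{S_M\tilde m(x)}^{S_{M'}\tilde m(x)}\frac{(t-u)^{N-i}}{(N-i)!}\,Q_{i-1}(x,u)\,du.$$
The range of integration lies in $I_{i-1}$ and has length at most $2LM^{-s}$. The coefficients of this difference are therefore bounded by $C\Pi_{i-1}M^{-s}$.

For $i=1$, the same bound follows directly, since $Q^M$ equals $(t-S_M\tilde m)^N/N!$ multiplied by $1$ or by $S_M\tilde m$.

In either case the coefficients of the difference have $H^\beta$ norm at most $C\Pi_{i-1}M^{\beta-s}$. Sum from $M=1$ to $M=M_N$, stopping at each power of two and at each $M_i$. The coefficients of $Q^1$ are bounded constants, so the second bound follows. $\Box$

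**Proof of Lemma 3.3.** For $N=2$, use (3.2) and $\delta_n=\max(r_2,n^{-1/2})$.

Suppose $N\ge3$ and $s\ge\beta$. Then $B(M_*)$ is bounded if $s>\beta$, and is $O(\log n)$ if $s=\beta$. Since $D\le6s$, we also have $\Pi_{N-j}\,r_j\le\epsilon^N\le n^{-1/2}$.

Now suppose $N\ge3$ and $s<\beta$. The inequality $M_{N-2}\le M_*$ is equivalent to $\beta d/2\le D(s-d/4)$. This holds because $D\ge2\beta$ and $s\ge d/2$. The bandwidths are thus nondecreasing. The first bound follows from (3.6) for $i\le N-2$, and from (3.2) and (3.6) for $i\ge N-1$.

For the second bound, write $\sqrt n\,r_j=n^{\Delta_j}$, so that $\Delta_2=\Delta$. By (3.5) and (3.6),
$$\Pi_{N-j}=\sqrt n\,\delta_n\,n^{-\Delta\kappa^{j-2}},\qquad 2\le j\le N.$$
It therefore suffices to prove $\Delta_{j+1}\le\kappa\Delta_j$ for $j\ge2$.

Put $b=\beta/s>1$, $a=d/(2s)\le1$ and $D_j=1+b+a-a/j$. Then $2\Delta_j=1-j/D_j$, and the required inequality is equivalent to
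$$(D_j-j)D_{j+1}\le b\Big(D_j-\frac a{j+1}\Big).$$
For $j=2$, the left side is at most $b^2+7ab/6$, and the right side is $b^2+b+ab/6$. For $j\ge3$, the left side is at most $(b-1)(b+2)$, and the right side is at least $b(b+1)$. The inequality holds in both cases. $\Box$

**Proof of Lemma 3.4.** Assume $\|v\|_\infty=1$. Decompose $m_{\tilde\theta}-z_N=\sum_{\ell\ge0}h_\ell$, where
$$h_0=S_{M_*}m_{\tilde\theta}-z_N,\qquad h_\ell=(S_{2^\ell M_*}-S_{2^{\ell-1}M_*})m_{\tilde\theta}\quad(\ell\ge1).$$
By (2.2), $\|m_{\tilde\theta}\|_{(s)}\le C$. Hence $\|h_\ell\|_{2N}\le C\epsilon2^{-s\ell}$ on $\mathcal E_A$.

Replace each $S_Mm_{\tilde\theta}$ by the estimate $\hat m_{M,\tilde\theta}$ from part $i$. This gives an unbiased estimate $h_\ell+\xi_\ell^{(i)}$ of $h_\ell$. With $\varsigma_\ell=\epsilon2^{\ell(\beta+d/2)}$, (3.3) yields
$$E\,\xi_\ell^{(i)}(x)^2\le C\varsigma_\ell^2,\qquad E\Big(\int g\,\xi_\ell^{(i)}\Big)^2\le C\varsigma_\ell^2(2^\ell M_*)^{-d}\|g\|_2^2.$$

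For $\boldsymbol\ell=(\ell_1,\dots,\ell_j)$, write $t=\sum_i\ell_i$ and $\ell^*=\max_i\ell_i$. By Hölder's inequality, the integral $\int v\prod_ih_{\ell_i}$ is at most $C\epsilon^j2^{-st}$ in absolute value. Its unbiased estimate $\int v\prod_i(h_{\ell_i}+\xi_{\ell_i}^{(i)})$ has error
$$\sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}\int v\prod_{i\in S}\xi_{\ell_i}^{(i)}\prod_{i\notin S}h_{\ell_i}.$$

In the term indexed by $S$, condition on all noise factors except one with the largest level. Independence and Hölder's inequality bound its second moment by
$$C\big(2^{\max_{i\in S}\ell_i}M_*\big)^{-d}\prod_{i\in S}\varsigma_{\ell_i}^2\prod_{i\notin S}\epsilon^22^{-2s\ell_i}\le C(2^{\ell^*}M_*)^{-d}\prod_{i=1}^j\varsigma_{\ell_i}^2.$$
The last step uses $\epsilon^22^{-2s\ell}\le2^{-d\ell}\varsigma_\ell^2$. The root mean squared error is thus at most $C\epsilon^je_{\boldsymbol\ell}$, where
$$e_{\boldsymbol\ell}=M_*^{-d/2}\,2^{(\beta+d/2)t-d\ell^*/2}.$$

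Our estimator is the sum of these unbiased estimates over the finitely many $\boldsymbol\ell$ with $e_{\boldsymbol\ell}\le2^{-st}$. Its root mean squared error is at most $C\epsilon^j\sum_{\boldsymbol\ell}\min(2^{-st},e_{\boldsymbol\ell})$.

To evaluate the sum, put $u=j\ell^*-t\ge0$ and $\alpha=\beta+d/2-d/(2j)$. At most $(u+1)^j$ indices share a given pair $(t,u)$, and $e_{\boldsymbol\ell}=M_*^{-d/2}2^{-du/(2j)}2^{\alpha t}$. For any $z>0$,
$$\sum_{t\ge0}\min(2^{-st},z2^{\alpha t})\le Cz^{s/(s+\alpha)}.$$
The remaining sum over $u$ converges. The error is therefore at most $C\epsilon^jM_*^{-ds/(D-d/j)}=Cr_j$. $\Box$

**Proof of Lemma 4.1.** We use the Prouhet–Thue–Morse signs. Let $\psi$ be a nonzero smooth bump with small support. Let $T$ be a small translation along the first axis, longer than the diameter of that support. Then
$$\psi_1=\prod_{i=0}^{J-1}(I-T^{2^i})\psi$$
is a sum of disjoint translates of $\psi$ with coefficients $\pm1$. For odd $j$, it follows that $\psi_1^j=\prod_i(I-T^{2^i})\psi^j$. Each factor is $\partial_1$ composed with integration along a segment. This gives the first property, and also $\int\psi_1^j=0$ for odd $j$. Take $\psi_2,\dots,\psi_N$ to be disjoint translates of $\psi_1$ inside the cube.

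The even moments of $\sum_la_l\psi_l$ are $(\int\psi_1^{2i})\sum_la_l^{2i}$. The map $a\mapsto(\sum_la_l^{2i})_{i=1}^N$ has a nonsingular Jacobian, of Vandermonde type, at $(1,2,\dots,N)$. By the inverse function theorem, there is a smooth curve $a(t)$ along which the second moment increases by $2t$ and the other even moments up to order $2N$ stay fixed. Taylor's formula gives the second property. $\Box$

**Proof of Lemma 4.2.** In this proof, $O(\cdot)$ may depend on $c_1$. Introduce the phases $\phi_0=2\pi x_1$ and $\phi_i=2\pi\lceil M_i\rceil x_1$ for $1\le i\le N-2$. We treat them as independent variables. The functions below are trigonometric polynomials of bounded degree in the phases. The *size* of such a polynomial is its largest coefficient in absolute value.

We use the following fact. Suppose that every monomial involves a phase $\phi_l$ with $l\ge i\ge1$. Since $M_1\to\infty$ and $M_l/M_{l-1}\to\infty$, all frequencies in $x_1$ then exceed $M_i/2$ for large $n$. So the $H^{-\beta}$ norm is at most $CM_i^{-\beta}$ times the size.

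*(i) Taylor expansion.* Let $\bar p(u)$ be the average of $\tilde p(u+\Lambda)$ over $\phi_1,\dots,\phi_{N-2}$. The two functions
$$\tilde p(b_1)-\bar p(m_0)\qquad\text{and}\qquad\tilde p(b_0)-\bar p(Rm_0)$$
have bounded size, and each of their monomials involves one of these phases. Their difference has size $O(\tau)$, since $Rm_0-m_0=O(\tau)\cos\phi_0$. The multiplier of $R-I$ is also $O(\tau)$. Thus, up to an error $O(\tau M_1^{-\beta})$ in $H^{-\beta}$, the function $R\tilde p(b_1)-\tilde p(b_0)$ equals
$$R\bar p(m_0)-\bar p(Rm_0)=\sum_{k=2}^N\frac{\Gamma_k}{k!}\,\bar p^{(k)}(Rm_0).$$
Here
$$\Gamma_k(x)=\int\{m_0(x-u)-Rm_0(x)\}^k\,\rho_{\theta_0,\theta_1}(du)$$
is a trigonometric polynomial in $\phi_0$ of size $O(\tau)$, and $\Gamma_1=0$.

With an error of the same order, we may replace $\bar p^{(k)}(Rm_0)$ by $\tilde p^{(k)}(b_0)$. Moreover, $\tilde p^{(k)}=\sum_{l\ge0}(\eta^l\int\Psi_0^l/l!)\,p^{(k+l)}$. We obtain
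$$R\tilde p(b_1)-\tilde p(b_0)=\sum_{k=2}^N\lambda_k\,p^{(k)}(b_0)+O(\tau M_1^{-\beta})\quad\text{in }H^{-\beta}.$$
The $\lambda_k$ involve only $\phi_0$, have size $O(\tau)$, and do not depend on $p$.

For $N=2$ there is no error term, and we take $v=\lambda_2$. For $N\ge3$ the error is $O(c_2n^{-1/2})$, since $M_1^\beta\ge\sqrt n\,\delta_n$.

*(ii) Lowering the order of differentiation.* Represent a linear functional in the finite-dimensional space of polynomials by an inner product. This gives a fixed real polynomial $\omega$ such that
$$\int_0^{2\pi}\omega(\cos\phi)\,q(\cos\phi)\,d\phi=\int_0^{2\pi}q'(\cos\phi)\,d\phi\qquad(\deg q\le N).$$

Suppose that $\lambda$ involves only $\phi_0,\dots,\phi_{i-1}$ and has size $O(\tau/\Pi_{i-1})$. Set
$$\lambda^+=c_1^{-1}M_i^s\,\omega(\cos\phi_i)\,\lambda,$$
which has size $O(\tau/\Pi_i)$. The function $b_0$ depends on $\phi_i$ only through the term $c_1M_i^{-s}\cos\phi_i$. By the choice of $\omega$, the difference
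$$\lambda^+p^{(k-1)}(b_0)-\lambda\,p^{(k)}(b_0)$$
has mean zero in $\phi_i$ for all values of the other phases. So each of its monomials involves $\phi_i$. By (3.6), its $H^{-\beta}$ norm is
$$O\big(\tau/(\Pi_iM_i^\beta)\big)=O(c_2n^{-1/2}).$$

Apply this step to $\lambda_k\,p^{(k)}(b_0)$ with $i=1,\dots,k-2$ in turn, and sum over $k$. The result is $v\,p''(b_0)$, where $v$ does not depend on $p$. It has degree at most $C\bar M$ and size $O(\tau/\Pi_{N-2})=O(c_2r_2)$. $\Box$

**Proof of Lemma 4.3.** Let $\|f\|_{H^\beta}\le1$. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|k|\le M$. Then $|\int gUf_1|\le CM^{-\beta}\|U\|_2$. By Leibniz's rule and the choice of $J$,
$$\|gf_0\|_{H^J}\le C\sum_{r=0}^J\bar M^{J-r}M^{(r-\beta)_+}\le CM^{J-\beta}.$$
Thus $|\int gUf_0|\le CM^{J-\beta}\|U\|_{H^{-J}}$. The lemma follows by duality. $\Box$

**Proof of Lemma 5.1.** Let $Z$ be standard normal, and put $V_\tau(z)=(1-\cos2\pi\sqrt\tau z)/(2\pi^2\tau)$. The function $\cos2\pi j\sqrt\tau z$ is a polynomial of degree $|j|$ in $V_\tau(z)$. It therefore suffices to find a symmetrically distributed $\zeta$ with
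$$\int_0^1V_\tau(\zeta)^j-EV_\tau(Z)^j=0,\qquad1\le j\le N.\tag{A.2}$$

Let $\pm\xi_l$ and $\pi_l$, $1\le l\le N$, be the nodes and weights of the $2N$-point Gaussian quadrature rule for $Z$. Partition $[0,1]$ into intervals $I_l^\pm$ of length $\pi_l$. Choose smooth cutoffs $\chi_l^\pm$ with values in $[0,1]$, supported inside $I_l^\pm$ and equal to one there except on a set of length $\eta$. Take $\chi_l^-$ to be a translate of $\chi_l^+$. Then $\zeta=\sum_la_l(\chi_l^+-\chi_l^-)$ is symmetrically distributed.

As $(\eta,\tau)\to0$, the left side of (A.2), as a function of $a$, converges in $C^1$ on bounded sets to
$$a\mapsto\Big(2\sum_l\pi_l(a_l^{2j}-\xi_l^{2j})\Big)_{j=1}^N.$$
This map vanishes at $a=(\xi_l)$ and has a nonsingular Jacobian there. Such a zero persists under small $C^1$ perturbations. Hence, for one fixed small $\eta$ and all small $\tau$, the system (A.2) has a solution in a fixed bounded set. $\Box$

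## References

Berkson, J. (1950). Are there two regressions? *J. Amer. Statist. Assoc.* **45**, 164–180.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907–1930.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.

Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. R. Stat. Soc. B* **68**, 201–220.

Goncharov, V. L. (1930). Recherches sur les dérivées successives des fonctions analytiques. *Ann. Sci. École Norm. Sup.* **47**, 1–78.

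Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Ma, X., Dai, B., Klein, R., Klein, B. E. K., Lee, K. E. and Wahba, G. (2010). Penalized likelihood regression in reproducing kernel Hilbert spaces with randomized covariate data. arXiv:1008.0415.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning*.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6**, 271–292.

Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. *J. Multivariate Anal.* **101**, 1179–1189.

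Proksch, K., Bissantz, N. and Holzmann, H. (2020). Simultaneous inference for Berkson errors-in-variables regression under fixed design. arXiv:2009.00936.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Schennach, S. M. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. *Ann. Statist.* **41**, 1642–1668.

Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. *Ann. Statist.* **32**, 2559–2579.
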